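\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm}
\usepackage{amsfonts}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EX}{\mathit{EX}}
\newcommand{\MRS}{\mathit{MRS}}
\newcommand{\sh}{\mathit{sh}}
\newcommand{\one}{\mathbf{1}}

\title{Myopic Egalitarian Minting Can Be Unjust\\ with Three Currencies: A Tight Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under joint egalitarian minting, every agent in a currency network mints one coin per time step. Shahaf, Shapiro and Talmon showed that two communities of myopic agents then approach 1:1 exchange rates and distributive justice, provided that the marginal rate of substitution between their currencies converges and that their intersection is large enough for its limit. We determine how much of this survives when convergence is not assumed. For every $\rho>1$ and $\varepsilon>0$ we construct three communities that share all but three agents and have fixed, concave, differentiable utilities, such that the marginal rates of substitution never exceed $\rho$. Yet if agents mint myopically, break ties alike, and trade to a competitive equilibrium at every step, with no other payments, then in \emph{every} history the ratio between the shares of two agents has limit superior at least $\rho^2-\varepsilon$. The factor $\rho^2$ is optimal as the intersection approaches the whole population. In contrast, two intersecting communities always have an asymptotically just history, under a regularity condition that our example also satisfies.
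\end{abstract}

\section{Introduction}

A currency can treat its users equally by letting each of them mint one coin per time step. With several currencies this is no longer enough, since equal numbers of coins need not have equal value. Shahaf, Shapiro and Talmon~\cite{sst} proposed to leave the correction to the agents. Those who belong to several communities mint the most valuable coin available to them, and thereby dilute it. For two communities $V^1,V^2$ with fixed preferences and efficient trade, their main theorem gives 1:1 exchange rates and equal shares in the limit whenever
\begin{equation}\label{eq:sst}
\frac{|V^1\setminus V^2|}{|V^2|}\ \le\ \lim_t \MRS_{12}(t)\ \le\ \frac{|V^1|}{|V^2\setminus V^1|}\ ,
\end{equation}
where $\MRS_{12}$ is the equilibrium marginal rate of substitution between the currencies. They ask for an extension to more than two communities.

Condition~\eqref{eq:sst} makes two demands: that the intersection be large, and that the limit exist. The designer of a network can influence the first. The second is a property of the very dynamics under study, because minting redistributes wealth, and wealth determines prices. One would therefore like a theorem in which a large enough intersection guarantees justice whenever the preferences keep the rates in a bounded range.

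We show that there is no such theorem for three currencies, and we find the guarantee that holds in its place. We work with \emph{closed} histories, which have no outside source of fluctuation: membership and preferences are fixed, agents mint myopically and break ties alike, and the only payments are competitive currency trades, made after every step. Our results are as follows.

\begin{itemize}
\item \textbf{Lower bound.} For every $\rho>1$ there are networks of three communities, with all but three agents belonging to all of them, whose marginal rates of substitution stay in $[1/\rho,\rho]$. Thus every pair of communities satisfies the inequalities in~\eqref{eq:sst} at all times, by as wide a margin as we please. Nevertheless, in every closed history, one agent's share is infinitely often almost $\rho^2$ times that of another (Theorem~\ref{thm:three}). Neither the initial distribution of coins nor the selection of equilibria can prevent this.

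\item \textbf{Tightness.} For any fixed number of currencies, the ratio is asymptotically at most $\rho^2$, up to a term that vanishes with the fraction of agents outside the intersection (Proposition~\ref{prop:upper}).

\item \textbf{Three currencies are needed.} Our example is regular, meaning that demand is smooth and nondegenerate at the market equilibrium with equal incomes. Every regular network of two intersecting communities has at least one asymptotically just closed history (Theorem~\ref{thm:two}).
\end{itemize}

The preferences in the example are designed for the purpose. They are convex but not strictly convex, and they are not homothetic. We do not try to keep the number of agents small.

\subsection{Organization}

Section~\ref{sec:model} defines closed histories and proves the upper bound. Section~\ref{sec:two} treats two currencies. Section~\ref{sec:three}, which does not depend on it, contains the construction and the lower bound.

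\subsection{Related Work}

The model and the notion of justice are from~\cite{sst}, which is the closest earlier work. PoPCoin~\cite{popcoin} is a single currency with egalitarian minting, for which inequality is provably bounded. We know of no earlier lower bound for myopic minting in networks with large intersections.

Our construction borrows the pattern of three goods and three cyclically related types of agents from Scarf's examples of unstable t\^atonnement~\cite{scarf}. Its expenditure functions have Gorman's polar form~\cite{gorman}. The instability differs from Scarf's, where prices move out of equilibrium while endowments stay fixed. Here markets clear at every step, and it is minting that moves the endowments. Jofr\'e, Rockafellar and Wets~\cite{jrw} study how an equilibrium adjusts to small additions of goods; in our setting the additions are themselves chosen according to the prices. The two-currency result uses the one-dimensional case of the index argument for regular economies~\cite{dierker}, applied to equilibria with equal incomes~\cite{varian}. Loi and Matta~\cite{lm} find a different gap between two and three goods, concerning the continuation of equilibrium prices along loops of endowments.

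\section{Closed Currency Networks}\label{sec:model}

A network consists of $n$ agents and communities $V^1,\dots,V^k$ that cover them. Its \emph{core} is $\bigcap_i V^i$. Only members of $V^i$ may mint or hold currency $i$. As in the exchange economy of~\cite{sst}, coins are divisible. Let $C_i>0$ be the number of coins of currency $i$, and let $b^i(v)$ be the balance of agent $v$ in it. The \emph{portfolio} of $v$ is the vector with entries $x_i(v)=b^i(v)/C_i$. Each agent has a fixed utility function on the nonnegative portfolios of its currencies. It is concave and continuously differentiable, with positive partial derivatives.

A \emph{price vector} $p$ is positive and sums to $1$, where $p_i$ is the price of the whole of currency $i$. A single coin costs $\pi_i=p_i/C_i$, and
$$\MRS_{ij}=\frac{p_i}{p_j}\ ,\qquad \EX_{ij}=\frac{\pi_i}{\pi_j}=\MRS_{ij}\cdot\frac{C_j}{C_i}\ .$$
The balances are \emph{in equilibrium at $p$} if each agent's portfolio is optimal among those that cost no more.

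\subsection{Histories and Justice}

\begin{definition}[Closed History]
A \emph{closed history} starts from any balances that are in equilibrium at some $p(0)$ and in which the core holds some of every currency. Step $t$, leading from time $t$ to time $t+1$, has two parts.
\begin{itemize}
\item \textbf{Minting:} Every agent mints one coin of highest price $\pi_i(t)$ among its currencies. Ties are broken by an order on the currencies that is common to all agents and may vary arbitrarily with $t$.
\item \textbf{Trade:} The agents trade to any competitive equilibrium of the resulting exchange economy. Its price vector is $p(t+1)$.
\end{itemize}
\end{definition}

In the terminology of~\cite{sst}, closed histories are efficient and have fixed preferences, preference-based rates and myopic agents. The proof in~\cite{sst} also uses a common tie-breaking order.

An agent's balance minus its cash flow equals its initial balance plus what it has minted. So the notion of justice in~\cite{sst} can be stated as follows.

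\begin{definition}[Share, Asymptotic Justice]
Let $\mu^i_t(v)$ be the number of coins of currency $i$ minted by $v$ up to time $t$. The \emph{share} of $v$ is
$$\sh_t(v)=\sum_i \pi_i(t)\big(b^i_0(v)+\mu_t^i(v)\big)\ .$$
A history is \emph{asymptotically just} if $\sh_t(v)\to 1/n$ for every $v$.
\end{definition}

\begin{definition}[Regular Network]
An \emph{equal-income equilibrium} is a price vector together with portfolios, each optimal for the budget $1/n$, that sum to the all-ones vector $\one$. A network is \emph{regular} if two conditions hold at every such equilibrium. First, each agent's demand is locally a single-valued $C^1$ function of the prices and its budget. Second, the derivative of aggregate demand along the price simplex has rank $k-1$, both for fixed budgets and for compensated (Slutsky) budgets.
\end{definition}

\subsection{An Upper Bound}

\begin{proposition}\label{prop:upper}
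Suppose that a fraction $\varphi<1/k$ of the agents lies outside the core. In a closed history, let $R_{ij}=\limsup_t\MRS_{ij}(t)$, and suppose that $R_{ij}\le\rho$ for all $i,j$. Then
$$\limsup_t \EX_{ij}(t)\ \le\ R_{ij}R_{ji}+\frac{k\varphi\rho^2}{1-k\varphi}\ \le\ \frac{\rho^2}{1-k\varphi}\ .$$
The last expression also bounds $\limsup_t \sh_t(u)/\sh_t(v)$ for all agents $u,v$.
\end{proposition}

\begin{proof}
Fix $\gamma>0$. For large $t$, the core mints coin $j$ only if $C_j\le(R_{ji}+\gamma)C_i$. Any other step adds at most $\varphi n$ to $C_j$. Since volumes never decrease,
$$C_j(t)\le (R_{ji}+\gamma)\,C_i(t)+\varphi nt+O(1)\ .$$
Some currency has at least $nt/k$ coins, so $\liminf_t C_i/(nt)\ge(1-k\varphi)/(k\rho)$ for every $i$. Hence $\limsup_t C_j/C_i\le R_{ji}+k\varphi\rho/(1-k\varphi)$, and we multiply by $R_{ij}$. Finally, every share lies between $t\min_i\pi_i$ and $(t+O(1))\max_i\pi_i$.
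\end{proof}

This bound allows the prices to swing from one extreme to the other before the volumes can respond. We shall see that fixed preferences can force exactly that.

\section{Two Currencies}\label{sec:two}

\begin{theorem}\label{thm:two}
Every regular network of two intersecting communities has a closed history that is asymptotically just and satisfies $\EX_{12}(t)=1+O(1/t)$.
\end{theorem}

The idea is that, at some equal-income equilibrium, minting a coin does make it cheaper.

\begin{proof}
Write the prices as $(p,1-p)$, and let $F(p,w)$ be the excess demand for currency~1 under the budgets $w=(w_v)$. For equal budgets, $F$ is convex-valued and upper hemicontinuous in $p$. By strict monotonicity and Walras' law, it is positive for $p$ near $0$ and negative for $p$ near $1$. By regularity, its smallest zero $p^*$ therefore has $\alpha:=\partial_pF<0$.

Put $\chi_v=x_1(v)-x_2(v)$, and let $\chi^*_v$ be its value at this equilibrium. The compensated derivative $\sigma=\alpha+\sum_v\chi_v^*\,\partial_{w_v}F$ is nonpositive by the compensated law of demand, and so it is negative by regularity. An agent holding only one currency contributes zero to $\sigma$, so some agent holds both. As $p^*$ is the total spending on currency~1,
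\begin{equation}\label{eq:inside}
|V^1\setminus V^2|<np^*<|V^1|\ .
\end{equation}

In a history, let $M=C_1+C_2$, $r=C_1/M$ and $y=p-r$. Then $y$ has the sign of $\EX_{12}-1$. Let $m_v$ be the fraction of all coins held by $v$. Its wealth is $w_v=m_v+y\chi_v$. Call an equilibrium state \emph{good} if $|p-p^*|$, $|y|$, $1/M$ and all $|w_v-1/n|$ are at most a small constant $\gamma$.

Consider a step from a good state, with primes marking the new values. Minting changes the portfolios by $O(1/M)$. Since $\sigma\ne0$, the implicit function theorem provides a new equilibrium whose prices and portfolios are within $O(1/M)$ of the old ones, and we select it. Trade preserves wealth at the new prices and changes $\chi_v$ by $O(1/M)$, so
\begin{equation}\label{eq:coins}
M'm_v'=Mm_v+1+O(|y'|)\ .
\end{equation}
Thus $\Delta m_v=O(\gamma/M)$ and $\Delta w_v=\chi_v^*\Delta y+O(\gamma/M)$. Linearizing $F(p',w')=F(p,w)=0$, with $\Delta p=\Delta r+\Delta y$, gives
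$$\Delta y=-\frac{\alpha}{\sigma}\,\Delta r+\frac{e}{M}\ ,$$
where $e\to0$ uniformly as $\gamma\to0$. Now $M'\Delta r$ equals $|V^1|-nr$ if the core mints coin~1, and $|V^1\setminus V^2|-nr$ otherwise. By~\eqref{eq:inside}, for small $\gamma$ there are constants $c,K>0$ such that $-K/M'\le\Delta y\le-c/M$ in the first case, where $y\ge0$, and $c/M\le\Delta y\le K/M'$ in the second, where $y\le0$. For large $M$, the step therefore preserves the inequality $|y|\le K/M$.

Start from the equal-income portfolios, with $r=p^*$ and a large total volume $M_0$. Suppose the states before time $t$ are good. Then $|y|\le K/M$ up to and including time $t$, and summing~\eqref{eq:coins} gives $m_v=1/n+O(1/M_0)$ at time $t$. The same estimate follows for $w_v$, and then $p=p^*+O(1/M_0)$ since $\alpha\neq0$. So the state at time $t$ is good too. By induction $y=O(1/t)$, whence $\EX_{12}=1+O(1/t)$. Both coin prices are then $(1+o(1))/(nt)$, and every share tends to $1/n$.
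\end{proof}

\section{Three Currencies}\label{sec:three}

We now state the main result.

\begin{theorem}\label{thm:three}
Let $\rho>1$ and $0<\varepsilon<\rho^2-1$. For every sufficiently large $n$ divisible by $3$, there is a network of three communities and $n$ agents, with a core of size $n-3$, such that:
\begin{enumerate}[label=(\roman*)]
\item Closed histories exist, and each of them satisfies $1/\rho\le\MRS_{ij}(t)\le\rho$ for all $i,j,t$.
\item The network is regular. It has exactly one equal-income equilibrium, whose prices are $(\frac13,\frac13,\frac13)$.
\item Every closed history satisfies
$$\limsup_t\,\max_{i,j}\EX_{ij}(t)\ge\rho^2-\varepsilon\quad\text{and}\quad \limsup_t\,\max_{u,v}\frac{\sh_t(u)}{\sh_t(v)}\ge\rho^2-\varepsilon\ .$$
In particular, no closed history is asymptotically just.
\end{enumerate}
\end{theorem}

Indices are taken modulo $3$. The core has three types of agents. Type $i$ holds slightly more of currency $i+1$ than the others do, and directs slightly more of any change in its wealth to currency $i$. Minting coin $j$ thus takes wealth from type $j-1$ and creates a surplus of currency $j-1$. The currencies are almost perfect complements, so this surplus affects prices far more than the dilution does, and parity is unstable. A second, weaker bias slowly makes currency $j+1$ scarce. Its price jumps only after the volumes have adjusted to the old prices.

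\subsection{The Network}

Let $N=n-3$. The core has $N/3$ agents of each type. In addition, each community has one \emph{outsider}, who belongs to no other community and hence never trades. For a core agent $v$ we use the scaled portfolio $X^v=Nx(v)$. The core average $\bar X$ is the vector of fractions of the currencies held by the core. Put
$$h=\ln\rho\ ,\qquad \beta=\frac1{\rho+2}\ ,\qquad Q=\Big\{q\in\mathbb R^3:\ \sum_l q_l=1,\ q_l\ge\beta\text{ for all }l\Big\}\ .$$
All coordinates of points of $Q$ lie in $[\beta,\rho\beta]$. Let $S(q)=-\sum_l q_l\ln q_l$.

We use positive parameters $\kappa,\delta,\eta$, chosen in this order, each sufficiently small in terms of $\rho$, $\varepsilon$ and its predecessors. We take $N\ge\eta^{-3}$. \emph{Throughout this section, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend on $\rho$ alone.}

With $e_l$ denoting the unit vectors, define
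\begin{align*}
f^i&=e_{i+1}-\kappa e_{i-1}\ ,\\
B^i(u)&=u\one+\eta f^i+3\eta(u-1)e_i\ ,\\
E_i(q,u)&=q\cdot B^i(u)+\eta^2\delta S(q)\ .
\end{align*}
The utility function of type $i$ is
$$U_i(X)=\max\{u:\ q\cdot X\ge E_i(q,u)\text{ for all }q\in Q\}=\min_{q\in Q}\frac{q\cdot X-E_i(q,0)}{1+3\eta q_i}\ .$$
We also write $d^j=e_{j-1}-\kappa e_{j+1}$, so that $d^j_i=f^i_j$.

For $z\in\mathbb R^3$, let $P(z)$ be the minimizer over $Q$ of the strictly convex function $q\cdot z-\delta S(q)$. The map $P$ is continuous, and it is unchanged when a multiple of $\one$ is added to $z$. We write $\equiv$ for equality up to such multiples, and $\|z\|=\max_l z_l-\min_l z_l$.

\begin{observation}\label{ob:P}
There is $\Lambda=\Lambda(z)>0$ with $P_l(z)=\max\{\beta,\Lambda e^{-z_l/\delta}\}$ for all $l$. Consequently:
\begin{enumerate}[label=(P\arabic*)]
\item If $P_l>P_i$, then $z_l<z_i$.
\item If $z_l-z_i\ge\delta h$ for some $i$, then $P_l=\beta$.
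\item If $P_3=\beta$ and $|z_1-z_2|\le\delta h$, then $P_2/P_1=e^{(z_1-z_2)/\delta}$.
\end{enumerate}
\end{observation}

\begin{proof}
The formula is the first-order condition, and (P1) is immediate. In (P2), $\Lambda e^{-z_l/\delta}\le P_i/\rho\le\beta$. In (P3), if $\Lambda e^{-z_2/\delta}<\beta$, then $P_1=\rho\beta$ and so $z_2-z_1>\delta h$, a contradiction. The same holds with 1 and 2 interchanged.
\end{proof}

For a core agent $v$ of type $i$, let $u_v=U_i(X^v)$, and define its \emph{surplus} $\zeta^v$ by
\begin{equation}\label{eq:surplus}
X^v=B^i(u_v)+\eta^2\zeta^v\ .
\end{equation}
By the definition of $U_i$, the minimum of $q\cdot\zeta^v-\delta S(q)$ over $Q$ is zero. That is,
\begin{equation}\label{eq:support}
q\cdot\zeta^v\ge\delta S(q)\ \text{ for all }q\in Q,\ \text{ with equality exactly when }q=P(\zeta^v)\ .
\end{equation}
So $U_i$ is the minimum of a compact family of affine functions, and the minimizer is unique. It is therefore concave and continuously differentiable, with gradient $q/(1+3\eta q_i)$ for $q=P(\zeta^v)$. Its partial derivatives lie in $[\beta/2,1]$.

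\begin{lemma}\label{lem:market}
Suppose every core agent holds an optimal portfolio at prices $p$.
\begin{enumerate}[label=(\alph*)]
\item If $\bar X_l>0$, then $p_l\le\rho p_m$ for all $m$.
\item If $\frac12\le\bar X_l\le1$ for all $l$, then $p\in Q$.
\item If $p\in Q$ and $u_v\ge\beta/3$, then $P(\zeta^v)=p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X^v\ne0$ and $q=P(\zeta^v)$. By optimality there is $\nu>0$ with $q_l\le\nu p_l$ for all $l$, with equality if $X^v_l>0$. This gives (a).

For (b), suppose $p_3<\beta$, and consider an agent with $X^v_1>0$. Then $\nu>1$. Since $p$ and $q$ both sum to $1$, we have $X^v_l=0$ for some $l$. Also $q_1>\beta$. Indeed, otherwise $p_1=\beta/\nu\le q_3/\nu\le p_3<\beta$, so $p_2>\rho\beta>\rho p_3$, contrary to (a). By (P2), $\zeta^v_1-\zeta^v_l<\delta h$, and~\eqref{eq:surplus} gives $X^v_1=X_1^v-X_l^v=O(\eta(1+|u_v|))$. As $|u_v|\le1+\sum_m X^v_m$, averaging over the core yields $\bar X_1=O(\eta)$, a contradiction. The other coordinates are symmetric.

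For (c), define $u^*$ by $E_i(p,u^*)=p\cdot X^v$, so that $u^*\ge u_v$. The portfolio $B^i(u^*)-\eta^2\delta\ln p$, with the logarithm taken coordinatewise, is nonnegative and costs $p\cdot X^v$. Its utility is at least $u^*$, by Gibbs' inequality $-q\cdot\ln p\ge S(q)$. Hence $u_v=u^*$, which means that equality holds in~\eqref{eq:support} at $q=p$.
\end{proof}

Let $X^i$, $u_i$ and $\zeta^i$ denote averages over type $i$, and let $u=(u_1,u_2,u_3)$. Let $z$ be the average surplus over the whole core. Averaging~\eqref{eq:surplus} gives
\begin{equation}\label{eq:z}
\bar X\equiv\eta u+\eta^2z\ .
\end{equation}
If $P(\zeta^v)=p$ for all $v$, then averaging~\eqref{eq:support} gives
\begin{equation}\label{eq:price}
p=P(z)\ ,\qquad p\cdot z=\delta S(p)\ ,\qquad p\cdot X^i=E_i(p,u_i)\ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:three}(i) and (ii)]
An exchange economy with continuous, concave, strictly increasing utilities on $\mathbb R^k_+$ and a positive total endowment of every good has a competitive equilibrium with positive prices~\cite{debreu}. Applying this to the core, closed histories exist and can always be continued. The core always holds some of every currency, so Lemma~\ref{lem:market}(a) gives (i).

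At an equal-income equilibrium, $\bar X_l=1-1/(np_l)$. This is positive for the most expensive currency, so Lemma~\ref{lem:market}(a) shows that all prices are at least $1/(3\rho)$. Thus $\bar X=\one+O(\eta^3)$. Every core agent can afford $(N/n)\one$, so $u_v\ge\frac12$, and Lemma~\ref{lem:market} yields~\eqref{eq:price}. Let $Dp=\sum_jp_jd^j$. The solution of $E_i(p,u_i)=N/n$ is
$$u(p)=\one-\eta Dp+O(\eta^2)\ ,$$
where the error term also has derivative $O(\eta^2)$ on $Q$. By~\eqref{eq:z}, $z\equiv Dp+O(\eta)$. If $p_3=\beta$, then
$$z_1-z_2=(p_2-\beta)+\kappa(p_1-\beta)+O(\eta)\ge\kappa(1-3\beta)-O(\eta)>\delta h\ .$$
Then $p_1=\beta$ by (P2), and in the same way $p_2=\beta$, which is impossible. By symmetry, $p$ lies in the relative interior of $Q$.

For any interior $p$, the conditions $P(\zeta)=p$ and $p\cdot\zeta=\delta S(p)$ force $\zeta=-\delta\ln p$. So, for budgets near $1/n$, the demand of type $i$ is the single portfolio $B^i(u_i)-\eta^2\delta\ln p$. It is smooth, and its compensated derivative, which is common to all types, has rank~$2$. Aggregate demand under equal budgets, including that of the outsiders, is $\equiv-\eta^2(Dp+\psi(p))$, where $\psi$ has derivative $O(\delta)$. On the plane $\one^\perp$, the map $D$ is within $\kappa$ of an isometry. Hence aggregate demand modulo $\one$ is injective on the interior of $Q$, and its derivative has rank~$2$. At $p=\one/3$ it equals $\one$, by symmetry and Walras' law. This proves (ii).
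\end{proof}

\subsection{The Law of Motion}

Fix a closed history. A statement holds at \emph{late} times if it holds for all $t$ beyond a threshold, which may depend on the history and on all parameters. Let $j=j_t$ be the coin minted by the core at step $t$; from now on, ``coin $j$ is minted'' refers to the core. The step adds $N+1$ to $C_j$ and $1$ to each of the other volumes. Put $c_l=\ln C_l$, and define the \emph{length} of the step as
$$a=a_t=p_j\,\Delta c_j\ .$$
The length of a set of steps is the sum of their lengths.

\begin{lemma}\label{lem:volumes}
At late times, $c_i-c_l\le h+o(1)$ for all $i,l$. Moreover, $C_l=\Theta(Nt)$, $\bar X=\one+O(1/N)$, $a=\Theta(1/t)$, and $\Delta c_l=O(\eta^3a)$ for $l\ne j$. There is $T=T(\rho)$ such that, in every late interval of length at least $T$, each coin is minted in steps of total length at least $1$.
\end{lemma}

\begin{proof}
If $C_i>\rho C_l$, then $\pi_i<\pi_l$, so coin $i$ is not minted and $C_i-\rho C_l$ falls by at least $\rho-1$. Hence eventually $C_i\le\rho C_l+N+1$, which gives the estimates.

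In a late interval of length $L$, some coin is minted in steps of total length at least $L/3$, so its log-volume rises by at least $L/3$. Every $c_l$ therefore rises by at least $L/3-2h-1$. If the steps minting coin $l$ have total length $A_l$, then $c_l$ rises by at most $A_l/\beta+L/12$. So $T=4(2h+1+1/\beta)$ suffices.
\end{proof}

The next lemma reduces the market to the single vector $z$. It holds however the equilibria are selected.

\begin{lemma}\label{lem:motion}
At late times, $p=P(z)$, $\|z\|\le2$, and
\begin{equation}\label{eq:motion}
\Delta z\equiv a\,\big(d^j-z+O(\eta)\big)\ .
\end{equation}
\end{lemma}

\begin{proof}
Primes denote values at time $t+1$. Let $\widetilde X^v$ be the scaled portfolio after minting and before trade, so that
\begin{equation}\label{eq:mint}
\widetilde X^v_l-X^v_l=\frac{N\cdot 1_{l=j}-X^v_l\,\Delta C_l}{C_l'}\ .
\end{equation}

\emph{Prices.} If $u_v\le\beta/2$, then $q\cdot X^v\le\beta/2+O(\eta)$ for $q=P(\zeta^v)$, so every coordinate of $X^v$ is at most $2/3$. By~\eqref{eq:mint}, coordinate $j$ gains $\Omega(1/t)$ and the others lose $O(1/(Nt))$, so the utility gains $\Omega(1/t)$. If $u_v>\beta/2$, then $\widetilde X^v\ge(1-O(1/t))X^v$, and by concavity the utility remains at least $\beta/2-o(1)$. Trade never lowers utility. As $\sum1/t$ diverges, eventually $u_v\ge\beta/3$ for all core agents. By Lemma~\ref{lem:market}, \eqref{eq:price} holds at late times.

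\emph{Holdings.} Put $Z=1+\|z\|$. For each vertex $q$ of $Q$, \eqref{eq:support} and~\eqref{eq:price} give $0\le q\cdot\zeta^i\le3\,q\cdot z=O(Z)$. The three vertices are linearly independent, so all coordinates of $\zeta^i$ and $z$ are $O(Z)$. Since $0\le X^i_l\le3$, the last equation in~\eqref{eq:price} shows that $u_i=O(1)$ and that the mean $\bar u$ of the $u_i$ is $1+O(\eta)$. By~\eqref{eq:z}, $Z=O(1/\eta)$ and
$$u_i-\bar u=-\eta(z_i-\bar z)+O(\eta^2)\ ,$$
where $\bar z$ is the mean coordinate of $z$. In particular, $u_i-1=O(\eta Z)$. Substituting in~\eqref{eq:surplus},
\begin{equation}\label{eq:holdings}
X^i_j-\bar X_j=\eta\,(d^j_i-z_i+\tau)+O(\eta^2Z)\ ,
\end{equation}
where $\tau=\bar z-(1-\kappa)/3=O(Z)$ does not depend on $i$.

\emph{Trade.} Let $s_i=p'\cdot\zeta^i-\delta S(p')\ge0$. Since $p\cdot z'\ge\delta S(p)=p\cdot z$, the mean of the $s_i$ is
$$p'\cdot(z-z')\le(p'-p)\cdot(z-z')\le\|\Delta z\|\ .$$
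So $s_i\le3\|\Delta z\|$. We have $p'\cdot X^i=E_i(p',u_i)+\eta^2s_i$, while the budget equation reads $p'\cdot\widetilde X^i=E_i(p',u_i')$. Subtracting and using~\eqref{eq:mint},
$$(1+3\eta p_i')\,\Delta u_i=a^*(\bar X_j-X^i_j)+O(\eta^3a)+\eta^2s_i\ ,$$
where $a^*=p_j'(N+1)/C_j'=\Theta(a)$. Equation~\eqref{eq:mint} also gives $\Delta\bar X=O(\eta^3a)$. Combining these with~\eqref{eq:z} and~\eqref{eq:holdings},
$$\Delta z\equiv a^*(d^j-z)+O\big(\eta aZ+\eta\|\Delta z\|\big)\ .$$
Thus $\|\Delta z\|=O(aZ)$, which tends to $0$. As $P$ is uniformly continuous where $\|z\|$ is bounded, $p'-p\to0$ and $a^*=(1+o(1))a$. We obtain $\Delta z\equiv a(d^j-z+O(\eta Z))$. Finally, $\|z'\|\le(1-a)\|z\|+a(1+\kappa+O(\eta Z))$, so eventually $\|z\|\le2$.
\end{proof}

The bias $\kappa$ prevents any currency from remaining cheap without the other two changing places.

\begin{lemma}\label{lem:rotate}
If $p_3=\beta$ at all late times, then $z_1-z_2\ge\delta h$ at arbitrarily late times.
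\end{lemma}

\begin{proof}
Take a late interval of length $L$, and let $A_l$ be the total length of its steps that mint coin $l$. Let $\Gamma$ be the increase in $\ln M$ over the interval, where $M=\sum_lC_l$. Each $c_l$ increases by $\Gamma+O(1)$. The minted coin maximizes $p_l/C_l$, so $p_j\ge C_j/M$ and $a\ge(1-O(\eta))\,\Delta\ln M$. Therefore, up to errors $O(1+\eta L)$,
$$\Gamma\le L\ ,\qquad A_3=\beta\Gamma\ ,\qquad A_2\ge\beta\Gamma\ .$$
Summing~\eqref{eq:motion} and using $\|z\|\le2$ gives, up to errors of the same order,
\begin{align*}
\sum_t a_t(z_1-z_2)&=\kappa A_1+A_2-(1+\kappa)A_3\\
&=\kappa(L-3A_3)+(1-\kappa)(A_2-A_3)\ \ge\ \kappa(1-3\beta)L\ .
\end{align*}
Let $L\to\infty$, and note that $\kappa(1-3\beta)-O(\eta)>\delta h$.
\end{proof}

\subsection{Every History Is Unjust}

We argue by contradiction. If the exchange rates stay away from $\rho^2$, then a volume ratio $C_l/C_{l+1}$ cannot come near $\rho$, since a price swing would follow (Steps 1 and 2). Under this restriction, minting drives $z$ away from the origin (Step 3). But then some coin goes unminted for too long (Step 4).

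\begin{proof}[Proof of Theorem~\ref{thm:three}(iii)]
The outsider of community $l$ has share $\pi_l$ times the sum of $t$ and its initial balance. So it suffices to prove the claim about exchange rates. Suppose that all of them are at most $\rho^2-\varepsilon$ at late times.

Choose $\theta\in(0,\min\{1,h\})$, depending only on $\rho$ and $\varepsilon$, so small that $\lambda:=\rho\beta e^{-2\theta}$ exceeds $(\rho+1)\beta/2$ and
$$q\in Q,\ \ q_2\ge\lambda e^{-\theta}\quad\Longrightarrow\quad \frac{q_2}{q_1}\cdot\rho e^{-\theta}>\rho^2-\varepsilon\ .$$
This is possible since such $q$ tend to $(\beta,\rho\beta,\beta)$ as $\theta\to0$. Put $g=\lambda\theta e^{-2T-2}/8$. The parameters $\kappa,\delta,\eta$ are small in terms of $g$.

Let $y=h-(c_1-c_2)$, so that $y\ge-o(1)$ and $\EX_{21}=(p_2/p_1)\,\rho e^{-y}$. We use three facts about late times.
\begin{enumerate}[label=(F\arabic*)]
\item If $y\le\theta$, then $p_2<\lambda e^{-\theta}$. This follows from our supposition.
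\item If coin 1 is minted, then $p_1\ge p_2\,\rho e^{-y}\ge\lambda e^{2\theta-y}$. If also $y\le2\theta$, then $p_1$ is strictly the largest price, and so $z_1<z_2,z_3$ by (P1).
\item If $y<h$, then $y$ increases at every step that does not mint coin 1, because $C_1>C_2$.
\end{enumerate}

\medskip\noindent\textbf{Step 1.} \emph{At late times, $y\le g$ implies $z_3-z_1\ge g$.}

Let $W=z_3-z_1+\lambda y$. By~\eqref{eq:motion},
$$\Delta W=a\big(\xi_j-(z_3-z_1)+O(\eta)\big)\ ,$$
where $\xi_1=1-\lambda/p_1$, $\xi_2=\lambda/p_2-1-\kappa$ and $\xi_3=\kappa$. Suppose $y\le\theta$. If $j=1$, then $\xi_j\ge1-e^{-\theta}\ge\theta/2$ by (F2). If $j=2$, then $\xi_j\ge e^\theta-1-\kappa\ge\theta/2$ by (F1). As $z_3-z_1\le W+o(1)$, we get
\begin{equation}\label{eq:W}
W'\ge(1-a)W+a\Big(\frac\theta2\cdot1_{j\ne3}-O(\eta)\Big)\qquad\text{whenever }y\le\theta\ .
\end{equation}

Consider a late maximal interval of times with $y\le\theta$. By (F3) it is entered by minting coin 1, so by (F2) it starts with $W\ge\lambda\theta-o(1)$. We iterate~\eqref{eq:W}, using $\prod(1-a)\ge e^{-2L}$ over steps of total length $L$. Until length $T$ has elapsed, the initial value contributes at least $e^{-2T}\lambda\theta/2\ge4g$. Afterwards, by Lemma~\ref{lem:volumes}, the steps with $j\neq3$ within the last length $T+1$ contribute at least $e^{-2T-2}\theta/2\ge4g$. The errors total $O(\eta)$, so $W\ge2g$ throughout the interval. If instead $y\le\theta$ at all late times, the contribution of the initial value tends to zero, and again $W\ge2g$ eventually. As $\lambda<1$ and $g<\theta$, the claim follows.

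\medskip\noindent\textbf{Step 2.} \emph{At late times, $C_l<\rho C_{l+1}$ for all $l$.}

By cyclic symmetry, it suffices to show that $y\ge g/5$ at late times. Suppose not. Going back to the last step that minted coin 1 and using (F3), we find an arbitrarily late time $s$ at which coin 1 is minted and $y<g/4$. By (F2), $z_1<z_2$ at time $s$.

Let $t>s$ be the first time at which $y>g$ or $z_1-z_2\ge\delta h$. During $[s,t)$ we have $p_3=\beta$, by Step~1 and (P2). Hence $t$ is finite, by Lemma~\ref{lem:rotate}. The steps in $[s,t)$ that mint coin 2 are of two kinds.
\begin{itemize}
\item \emph{Steps with $z_1-z_2<-\delta h$.} Here $p=(\rho\beta,\beta,\beta)$, so $\pi_2\ge\pi_1$ means that $y\le0$.
\item \emph{Steps with $-\delta h\le z_1-z_2<\delta h$.} By~\eqref{eq:motion}, such a step raises $z_1-z_2$ by at least $a/2$. Suppose it is not the last step before $t$. By (P3), it raises $\ln(p_2/p_1)$ by at least $a/(2\delta)$, while $p_1+p_2$ and $p_3$ stay fixed. So $\ln p_2$ rises by at least $\beta a/(2\delta)>a/\beta\ge\Delta c_2$. Thus $\pi_2$ rises while $\pi_1$ and $\pi_3$ fall, and the next step is of the same kind.
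\end{itemize}
The steps of the second kind therefore form a single, possibly empty, run ending at $t$. Its length is at most $5\delta h$, so it raises $y$ by $O(\delta)$. Just after the last step of the first kind, or at time $s$ if there is none, we have $y<g/4$. From then until the run, coin 2 is not minted. That stretch has length less than $T$, so it raises $y$ by at most $O(\eta)$.

Hence $y\le g/4+O(\delta)<g$ at time $t$. It follows that $z_1-z_2\ge\delta h$ at that time, and $z_3>z_1$ by Step~1. So $p=(\beta,\rho\beta,\beta)$, contradicting (F1).

\medskip\noindent\textbf{Step 3.} \emph{Let $\Phi(z)=\sum_lz_l-3\min_lz_l$. At late times, $\Phi(z)\ge\frac12$.}

The normalized volumes need not lie in $Q$, so we first truncate them. Put
$$\widehat C_l=\min\{C_l,\ (\rho+1)C_{l-1}-C_{l+1}\}\ ,\qquad r=\widehat C\Big/\sum_l\widehat C_l\ .$$
We have $\widehat C_1<C_1$ exactly when $C_3<\beta\sum_lC_l$, and likewise for the other indices. If $C_3\le\beta\sum_lC_l$, that is, if $C_1+C_2\ge(\rho+1)C_3$, then Step~2 gives $C_1>C_3$ and $C_2>C_3$. So at most one volume is truncated. If it is $C_1$, then $r_3=\beta$ and $\widehat C_1>C_3$. In all cases $r\in Q$, and at most one coordinate of $r$ equals $\beta$.

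Next, some $i\in\{j,j+1\}$ maximizes $p_l/r_l$. Without truncation, take $i=j$. Otherwise say that $C_1$ is truncated, so that $j$ or $1$ is a maximizer. This settles $j\in\{1,3\}$. If $j=2$, then $p_2/r_2\ge p_3/r_3\ge1$, which forces $p_1/r_1\le1$, and we take $i=2$.

We may also assume that $p_i>\beta$. Indeed, if $p_i=\beta$, then the maximal ratio is at most $1$, so $p=r$. Then every index is a maximizer, and the other member of $\{j,j+1\}$ has a price above $\beta$. By Observation~\ref{ob:P}, for all $l$,
$$\Lambda e^{-z_i/\delta}/r_i=p_i/r_i\ge p_l/r_l\ge\Lambda e^{-z_l/\delta}/r_l\ .$$
So $\omega_i$ is a smallest coordinate of $\omega:=z+\delta\ln r$.

Let $\ell(x)=\sum_lx_l-3x_i$. Then $\ell\le\Phi$ everywhere, with equality at $\omega$, and $\ell(\one)=0$. Also, $\ell(d^j)$ equals $1-\kappa$ if $i=j$ and $1+2\kappa$ if $i=j+1$. Since $\ln r=O(1)$ and $\Delta\ln r=O(a)$, \eqref{eq:motion} gives
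$$\Phi(\omega')\ge\ell(\omega')\ge(1-a)\Phi(\omega)+a\big(1-\kappa-O(\delta)\big)\ .$$
Thus $\liminf_t\Phi(\omega)\ge1-\kappa-O(\delta)$, and $\Phi(z)=\Phi(\omega)+O(\delta)$.

\medskip\noindent\textbf{Step 4.} \emph{At late times, no index $l$ has both $z_{l+1}-z_l\ge\frac18$ and $z_{l-1}-z_l\ge\delta h$.}

Suppose this happens with $l=1$. As long as both differences are at least $\delta h$, we have $p=(\rho\beta,\beta,\beta)$, so coin 2 is not minted, by Step~2. For $j\in\{1,3\}$, \eqref{eq:motion} gives
\begin{align*}
z_3'-z_1'&\ge(1-a)(z_3-z_1)+a\kappa/2\ ,\\
z_2'-z_1'&\ge(1-a)(z_2-z_1)-2a\kappa\ .
\end{align*}
By induction, over the next length $T+1$ the first difference stays at least $\delta h$, and the second stays at least $e^{-2T-2}/8-2\kappa>\delta h$. So coin 2 is not minted in an interval of length at least $T$, contradicting Lemma~\ref{lem:volumes}.

\medskip
We can now conclude. By Step~4, the two smallest coordinates of $z$ differ by less than $1/8$ at late times. By Step~3, the largest then exceeds both by at least $1/4$. Since $\|\Delta z\|\to0$, the index of the largest coordinate is eventually constant, say $3$. Then $p_3=\beta$ at all late times. Lemma~\ref{lem:rotate} provides a late time with $z_1-z_2\ge\delta h$, and at that time $z_3-z_2\ge1/4$. This contradicts Step~4 for $l=2$.
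\end{proof}

\subsection{Examples}

\begin{example}[The size of the swing]
For $\rho=1.1$, no currency is ever worth over $10\%$ more than another, yet some agent's share exceeds another's by $20\%$ infinitely often. For $\rho=10$, the ratio exceeds $99$ infinitely often. In general, Proposition~\ref{prop:upper} with $\varphi=3/n$ places the limit superior of the worst ratio, in every closed history of our network, between $\rho^2-\varepsilon$ and $\rho^2n/(n-9)$. It also shows that some pair has $R_{ij}R_{ji}\ge\rho^2-\varepsilon-9\rho^2/(n-9)$. So $\MRS_{ij}$ oscillates over almost all of $[1/\rho,\rho]$, although no preference ever changes.
\end{example}

\begin{example}[Perfectly split ties]
Some assumption on ties is necessary. Start our network at its equal-income equilibrium, with equal volumes, and let type $i$ always mint coin $i$. The volumes remain equal, and the same equilibrium can be selected at every step. This history is just, but it relies on an exact three-way tie that the core splits evenly forever.
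\end{example}

\section{Outlook}

With three currencies and marginal rates of substitution bounded by $\rho$, myopic minting guarantees equal shares up to a factor approaching $\rho^2$, and enlarging the intersection cannot improve this while each community keeps an outsider. An extension of the theorem of~\cite{sst} must therefore keep convergence as an assumption, restrict the preferences further, or change how coins are minted or traded.

Two questions remain. Our example relies on preferences that are not homothetic, and we do not know whether homothetic preferences can also force the factor $\rho^2$. For two currencies, Theorem~\ref{thm:two} provides one just history, and we do not know how unjust the other closed histories can be.

\end{document}
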